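# A Square-Root Law for Data Mining with Short News Items in Large Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the newscast model, $n$ anonymous agents hold one record each, publish news items, and read randomly drawn items. Suppose that the records are independent and take $D$ values, one of which is more probable than the others by $\gamma$. Each agent reads $R\le D$ items of $b\le D^{o(1)}$ bits. The network is large, $n\ge(2^bD)^C$ for an absolute constant $C$, so an item may hold many records but not a unique identifier. We prove that no algorithm, however much memory it uses, reliably finds the most probable value when $\gamma\le 1/(D^{o(1)}R\sqrt n)$. For $R\ge C\log^2n$, a combination of known voting rules with $O(\log D)$-bit items succeeds once $\gamma$ exceeds $1/\sqrt{n\min(D,R^2)}$ by a factor polylogarithmic in $n$. Up to these factors, centralized accuracy therefore costs $\sqrt D$ reads per agent in this regime.

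## 1 Introduction

Kowalczyk, Jelasity and Eiben [11] proposed mining data that is spread over an arbitrarily large anonymous network, with as little as one record per node. They showed how to average in the newscast model and reduced Naive Bayes and decision tree induction to averaging. In their reduction every news item carries one number per model parameter. An attribute with $D$ values thus requires items of about $D$ numbers, although a record takes only $\log_2D$ bits.

This paper asks what accuracy remains possible when items are about as short as records. Lower bounds for estimation under communication constraints, such as [1], give no answer: a server receiving one such item from each node would have all the data. Any loss must come from the fact that each agent sees only a few random items.

The closest results concern plurality consensus, the task of finding the most frequent of $D$ opinions. Ghaffari and Parter [7] and Berenbrink et al. [3] solve it in polylogarithmic time, assuming a lead of order $\sqrt{n\log n}$. For nearly balanced opinions, D'Archivio et al. [6] and d'Amore et al. [5] need only a lead of order $\sqrt{(n/D)\log n}$, the scale of the sampling error, but use about $\sqrt D$ reads per agent. Extending a bound of Becchetti et al. [2], the paper [5] also shows that about $\sqrt D$ reads are necessary for symmetric memoryless rules that adopt an observed opinion. That bound does not extend to general algorithms, as the fast protocols of [3, 7] show. It leaves open whether an algorithm can be both fast and accurate.

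We show that it cannot, provided that $n$ is at least a fixed power of $2^bDR$. With $R$ reads of $b$ bits, an excess of probability below $1/(\Gamma R\sqrt n)$ is undetectable for most values. The factor $\Gamma$ is $D^{o(1)}$ when $b$ and $\log R$ are. The bound allows unlimited memory, randomness, clocks and arbitrary encodings. It is tight up to $\Gamma$ and powers of $\log n$ in the range $C\log^2n\le R\le\sqrt D$.

The proof shows that the effect of a small change in the data can be imitated by the network's own sampling noise. Cancelling a perturbation by a change of the noise that may depend on the future is an idea used by Hairer and Mattingly [8] in another setting. We also use Fisher information, as in [1], and the resampling of one coordinate from Stein's method [4].

Section 2 specifies the model and gives the algorithm. Section 3 proves the lower bound. Section 4 applies it to Naive Bayes and to plurality consensus, and Section 5 concludes.

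## 2 The Newscast Model with Short Items

### 2.1 Specifications

Each of $n$ agents has a record $X\in[D]$, where $D\ge2$, and a private random string $\xi$. The records are drawn independently from a distribution $p$. All agents run the same program, which may depend on all parameters of the problem. In each cycle an agent publishes one $b$-bit item and receives $c$ items of the previous cycle. As in the analysis in [11], these are drawn independently and uniformly.

Only the total number $R$ of items read will matter, so we divide time into *steps*. In step $t=1,\dots,R$, each agent shows an item
$$U_t=F_t(X,\xi,Y_1,\dots,Y_{t-1})\in\{0,1\}^b$$
and reads the item $Y_t$ shown by a uniformly random agent. A cycle is a block of $c$ steps in which the shown items stay fixed. The *history* of an agent is $\omega=(X,\xi,Y_1,\dots,Y_R)$. We write $M=2^b$.

### 2.2 An Example: Finding the Most Probable Value

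The following algorithm combines the first-repetition rule (see [6] and the work cited there) with the alternation of selection and spreading used in [3, 7]. Its ingredients, including the Poisson analysis, are known. We include it to show that our lower bound has the right order. It has an integer parameter $w\ge1$ and uses $\lceil\log_2(D+1)\rceil$-bit items.

```
myValue = own record
repeat Θ(log n) times:
    show myValue while reading Poisson(w) items        // selection
    myValue = first value read twice, or blank if there is none
    repeat Θ(log n) times:                             // spreading
        show myValue and read one item
        if myValue is blank, myValue = the item read
output the most frequent of Θ(log n) further items read
```

Each selection is allotted $O(w+\log n)$ steps, which suffices with high probability. Hence $R=O((w+\log n)\log n)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $p_1-p_k\ge\gamma$ for all $k\ne1$ and*
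$$\gamma\ge C\ln^3n\left(\sqrt{p_1/n}+\frac1{w\sqrt n}\right),$$
*then with probability at least $1-1/n$ all agents output 1.*

**Proof.** Let $q$ be the vector of frequencies before a selection, with $q_1$ largest. View the reads as a Poisson process on $[0,w]$. Value $k$ is selected with probability
$$\pi_k=q_k^2\int_0^w s\,e^{-s}\prod_{j\ne k}(1+q_js)\,ds .$$
The integrand for $k=1$ is $se^{-q_1s}$ times a nonincreasing function. Under the corresponding normalized density, $z=q_1s$ therefore has mean at most 2. With $r=q_k/q_1$, Jensen's inequality gives
$$\frac{\pi_k}{\pi_1}=r\,E\Big[1-\frac{1-r}{1+rz}\Big]\le\frac{r(2+r)}3 .$$
Restricting the integral to $s\le q_1^{-1/2}$ and using $(1+x)e^{-x}\ge e^{-x^2/2}$ gives $\pi_1\ge\min(w^2q_1^2,q_1)/7$.

A spreading step multiplies the expected counts of all values by the same factor. With high probability no blanks remain after $O(\log n)$ such steps [9].

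Put $\eta=\sqrt{\ln n/(n\min(w^2p_1^2,p_1))}$, and suppose that $q_1\ge p_1/2$ at the start of the phase. Apply Chernoff bounds to the initial draw, to each selection and to each spreading step. With probability $1-n^{-3}$, such an operation yields ratios $q_k/q_1$ within $O(\eta)$ of the ratios of the expected counts. It also changes the share of value 1 among nonblank agents by at most a factor $1\pm O(\eta)$ relative to the expected counts. By assumption $\eta\ln^2n$ is a small multiple of $\gamma/p_1$, so the condition $q_1\ge p_1/2$ persists through all phases.

In each phase the largest ratio $r$ becomes at most $r(2+r)/3+O(\eta\ln n)$. Thus $1-r$ grows geometrically, and $r\le1/2$ after $O(\log n)$ phases. From then on, $1/q_1$ becomes at most $(\frac5{6q_1}+\frac16)(1+O(\eta\ln n))$ in each phase. After $O(\log n)$ more phases $q_1\ge2/3$, and the final vote succeeds. ∎

## 3 Limits on Calculating Basic Statistics

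Let $p^{k,\gamma}$ be the distribution that gives $k$ with probability $\gamma$ and a uniform value otherwise.

A learned model may be stored across the network, so we allow a strong way of reading it. In every step $t$, an outside monitor samples $\lceil\sqrt n\rceil$ shown items and records their empirical distribution $\nu_t$. We call $(\nu_1,\dots,\nu_R)$ the *transcript*. Put
$$\ell=\ln\big(b+\ln(DR)+2\big),\qquad \Gamma=\exp\big(C(\sqrt{\ell\ln D}+\ell)\big).$$

**Theorem 2.** *For a sufficiently large absolute constant $C$, let $n\ge(2^bDR)^C$ and $\gamma\le1/(\Gamma R\sqrt n)$. For any algorithm, let $P_0$ and $P_k$ be the laws of the transcript under the uniform distribution and under $p^{k,\gamma}$. Then*
$$\frac1D\sum_{k=1}^D\|P_k-P_0\|_{TV}\le\frac1{10}.$$

Sections 3.1–3.5 treat an infinite network. Section 3.6 transfers the result to $n$ agents.

### 3.1 Ideal Systems

An *ideal system* of length $R$ consists of independent variables $X,\xi,Y_1,\dots,Y_R$ and $b$-bit items $U_t=F_t(X,\xi,Y_{<t})$, such that $X$ is uniform and $U_t$ has the same law as $Y_t$. For a function $\varphi$ of the history, define
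$$\varphi_t(u)=E[\varphi\mid U_t=u],\qquad 
\operatorname{cost}_k(\varphi)=\operatorname{Var}\Big(\varphi-1[X=k]-\sum_{t=1}^R\varphi_t(Y_t)\Big).$$

To see the meaning of the cost, reweight the histories slightly in the direction $\varphi$. An increase in the frequency of $k$ explains the part $1[X=k]$. The change in the shown items, and hence in the reads, explains $\sum_t\varphi_t(Y_t)$. The remainder must be supplied by chance. If $\varphi$ is bounded and has small cost, then a little luck keeps the change in the data from ever being amplified.

**Proposition 1.** *In every ideal system, for all but at most $D/20$ values $k$, there is a function $\varphi$ with $|\varphi|\le D$ and*
$$\operatorname{cost}_k(\varphi)\le\Gamma_0R^2/D^2,\qquad\text{where }\Gamma_0=\exp\big(O(\sqrt{\ell\ln D}+\ell)\big).$$

In proving this we may assume that there are finitely many histories, all of positive probability. Indeed, $\xi$ can be replaced by the tuple of functions $F_t(\cdot,\xi,\cdot)$. We write $Y_0=X$, and superscripts denote coordinates in $\mathbb R^D$.

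### 3.2 Removing Weak Signals

An item can be weakly correlated with many values at once. The first lemma removes most of these correlations, for all $R$ items simultaneously, by one small correction.

**Lemma 1.** *Let $Z=\sum_{s=0}^Rg_s(Y_s)$, where each $g_s(y)\in\mathbb R^D$ is nonnegative with coordinate sum at most $Q$. Suppose that $EZ^k\le m$ for all $k$ and that $\tau\ge80m(1+\ln R)$. For every function $\psi$ of the history with $0\le\psi\le Z$, there is a function $h$ with values in $[0,\tau]^D$ such that*
$$\sum_{t,k}E\min\big\{\tau,\,|E[\psi^k-h^k\mid U_t]|\big\}^2\le10\,QbR\tau(1+\ln R).$$

**Proof.** For fixed $v\in[0,\lambda]^D$, independence and the inequality $e^x\le1+2x$ on $[0,1]$ give
$$E\exp\frac{\langle Z,v\rangle-2m\|v\|_1}{Q\lambda}\le1. \tag{1}$$
Suppose now that $v$ is random and takes at most $2^\beta$ values. Summing (1) over them and applying Jensen's inequality gives
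$$E\langle Z,v\rangle\le2m\,E\|v\|_1+Q\lambda\beta. \tag{2}$$

We have $\frac12\min(\tau,|x|)^2\le\max_{|a|\le\tau}(ax-a^2/2)$. By the minimax theorem we may therefore choose $h$ after fixing functions $a_t(U_t)\in[-\tau,\tau]^D$. Put $a=\sum_ta_t(U_t)$ and $V=\sum_tE\|a_t\|_2^2$, and take $h^k=\tau1[a^k>0]$. It suffices to prove
$$E\langle Z,a_+\rangle\le\tau E\|a_+\|_1+V/2+5QbR\tau(1+\ln R). \tag{3}$$

Fix $y>0$. Keep each index $t$ independently with probability $\pi=\min(1,\tau/y)$, and let $\tilde a$ be $1/\pi$ times the sum of the kept terms. Given the history, $\tilde a^k-a^k$ has second moment at most $1[y>\tau](y/\tau)\sum_t(a_t^k)^2$. Coordinatewise,
$$1[a>y]\le1[\tilde a>y/2]+\frac{4(\tilde a-a)^2}{y^2},\qquad
1[\tilde a>y/2]\le1[a>y/4]+\frac{16(\tilde a-a)^2}{y^2}.$$
Apply (2) to the vector $1[\tilde a>y/2]$ for each choice of the kept indices. It depends on $\pi Rb$ bits on average. Apply (2) also to the coordinatewise square of each $a_t$. Together these give
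$$E\langle Z,1[a>y]\rangle\le2m\sum_k\Pr(a^k>y/4)+QbR\pi+1[y>\tau]\,\frac{40mV+4QbR\tau^2}{\tau y}.$$
Integrating over $0<y\le R\tau$ proves (3). ∎

### 3.3 Tokens and Gates

Strong correlations will be followed through the network as tokens. Let $d$ be the least positive integer with $e^d\ge d(2MDR)^5$, and set
$$J=\big\lceil\sqrt{(\ln D)/\ell}\,\big\rceil,\quad N=(2d^2)^J,\quad Q=4dN,\quad m=80RQ/D,\quad\tau=80mQ.$$
Both $Q$ and $D^{1/J}$ are $\exp(O(\sqrt{\ell\ln D}+\ell))$. Each of $b$, $J$ and $1+\ln R$ is at most $Q$, and $J\le D$.

If $\tau\ge1$, then $\varphi=0$ proves Proposition 1, since its cost is at most $1/D\le6400RQ^2/D^2$. Assume that $\tau<1$ and put
$$\tau_j=\tau^{j/J},\qquad\theta_j=\tau_j/(12mQ)\qquad(0\le j\le J).$$
Then $\tau_{j-1}/\tau_j\le D^{1/J}$ and $1\le\theta_j\le D$.

Build a random tree of agents. The root has a random history. To each read $Y_s$ with $s\ge1$ of each agent, attach an independent sender whose history is conditioned on showing that item at step $s$. Since $U_s$ and $Y_s$ have the same law, the subtree at any fixed position has the law of the whole tree. Given the history at its top, it is independent of the rest of the tree.

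An agent may create one *token*, labelled with its record. We regard this token as contained in read 0 and give it *level* 1. A token in read $s$ that the agent *accepts* is *offered* to its items $U_t$ with $t>s$. Tokens thus move towards the root along increasing steps, and only finitely many positions matter.

The movement is controlled by *gates*. A gate lets each token through independently with some probability $\kappa$. Below, $k$ is the token's label, $j$ its level, and $\omega$ the history of the agent handling it.

1. The *source gate* $(k)$ decides whether the token is created.
2. A token in read $s$ is accepted if it passes the *collision gate* $(\omega,k,j)$ and then the *weight gate* $(\omega,s,k,j)$.
3. A token offered to an item $U_t=u$ is dropped unless it passes the *overflow gate* $(t,u)$.
4. It then enters the item if it passes the *level gate* $(t,u,k,j)$. Otherwise its level increases by one and it tries the next level gate. A token that fails at level $J$ is dropped.

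The following quantities are continuous functions of the gate probabilities. An omitted index $j$ means summation over levels.

- $g^k_{s,j}(y)$ is the expected number of tokens of label $k$ and level $j$ in read $s$, given $Y_s=y$. Put $Z_j^k=\sum_{s=0}^Rg^k_{s,j}(Y_s)$.
- $G_t^k(u)$ is the expected number of tokens of label $k$ offered to item $t$, given $U_t=u$. Put $L_t(u)=\sum_k(G_t^k(u)-\tau/2)_+$.
- $W(\omega,s,k,j)$ is the sum, over all positions other than the root, of the probability that a token accepted there from read $s$ is eventually read by the root, given that the history at that position is $\omega$.

Each gate is assigned a *load*. In the table, $\kappa$ is the gate's own probability.

| Gate | source | collision | weight | overflow | level |
|---|---|---|---|---|---|
| Load | $EZ^k/m$ | $\kappa Z_j^k(\omega)/\tau_{j-1}$ | $\kappa W/\theta_j$ | $2L_t(u)/Q$ | $2-G_t^k(u)/\tau_j$ |

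Consider the map that replaces every $\kappa$ by $\kappa+1-\text{load}$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point, and we use these probabilities from now on. At a fixed point,
$$\kappa>0\ \Rightarrow\ \text{load}\le1,\qquad\kappa<1\ \Rightarrow\ \text{load}\ge1. \tag{4}$$
The first three loads vanish when $\kappa=0$. They are therefore always at most 1, with equality whenever $\kappa<1$. We record three consequences.

**(a)** Let $A_j(t,u)=\{k:G_t^k(u)\ge\tau_j\}$ if the overflow gate $(t,u)$ has positive probability, and let $A_j(t,u)$ be empty otherwise. Tokens of level $j$ in this item have labels in $A_j(t,u)$. Since $G\ge\tau$ implies $G\le2(G-\tau/2)$, the sum of $G_t^k(u)$ over $A_J(t,u)$ is at most $Q$. Hence
$$\sum_kg_t^k(u)\le Q,\qquad|A_j(t,u)|\le Q/\tau_j.$$

**(b)** We have $EZ^k\le m$ and $\sum_kEZ^k\le2RQ$. So at most $D/40$ source gates have probability below 1.

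**(c)** Given its history, an agent accepts in expectation at most $\tau_{j-1}$ tokens of label $k$ and level $j$. It follows that $G_t^k\le J$ and $g^k_{t,j}\le\tau_{j-1}$. For the latter bound, either no token can change its level to $j$ at this item, or (4) gives $G_t^k(u)\le\tau_{j-1}$.

### 3.4 Overflow Is Rare

The next lemma bounds the number of tokens that an item can collect. The bound does not accumulate from one cycle to the next.

**Lemma 2.** *For every $t$, $E\big[L_t(U_t)\,1[L_t(U_t)\ge Q/2]\big]\le4N/D$.*

**Proof.** *Counting sets of tokens.* Call a set of tokens in one read *$j$-separated* if their levels are at most $j$ and, for any two of them, at least one had level $j$ when read by the agent where their paths met. Fix a set $A$ of at most $Q/\tau_j$ labels. Let $\Lambda_r$ be the expected number of $j$-separated sets of size $r$ with labels in $A$, summed over the reads of the root. Then $\Lambda_1\le m|A|\le1/(12\theta_j)$.

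A set of size $r\ge2$ first comes together at some agent other than the root. It arrives there as $q\ge2$ separated sets in distinct, hence independent, reads. One of its tokens has level $j$ on arrival. Given this agent's history and subtree, the probability that this token reaches the root, summed over positions, is at most $\kappa W\le\theta_j$. Therefore
$$\Lambda_r\le\theta_j\sum_{q\ge2}\frac1{q!}\sum_{r_1+\dots+r_q=r}\Lambda_{r_1}\cdots\Lambda_{r_q}.$$
The partial sums $x_r=\sum_{i\le r}3^i\Lambda_i$ thus satisfy $x_r\le1/(4\theta_j)+\theta_j(e^{x_{r-1}}-1-x_{r-1})$. By induction $x_r\le1/(2\theta_j)$, so $\Lambda_d\le e^{-d}$.

*Marking exceptional tokens.* Call a set of $d$ tokens in an item $U_t=u$ *crowded* in either of two cases:

- for some $j$, it is $j$-separated and has labels in $A_j(t,u)$;
- its tokens come from $d$ different reads of the sender.

For fixed $(t,u)$, the expected number of sets of the second kind is at most $(m|A_J(t,u)|)^d\le e^{-d}$. So the reads of the root contain at most $RM(J+1)e^{-d}$ crowded sets in expectation.

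Mark a token from the moment it belongs to a crowded set. By the weight gates, the expected number of marked tokens read by the root is at most
$$(1+D)\,d\,RM(J+1)e^{-d}\le1/D.$$

*Bounding the unmarked tokens.* We claim that every item contains at most $(2d^2)^j$ unmarked tokens of level at most $j$. This is trivial for $j=0$.

For the induction step, consider the unmarked tokens of level exactly $j$ in an item. The *stem* of such a token is the initial part of its path to this item, consisting of the agents that read it at a level below $j$. Tokens with pairwise disjoint stems are $j$-separated, so there cannot be $d$ of them.

An agent lies on at most $d(2d^2)^{j-1}$ stems. Indeed, the tokens concerned leave it unmarked through the same item. They therefore come from fewer than $d$ reads, and the induction hypothesis applies to each of these reads.

For $j=1$ all stems are empty, so there are fewer than $d$ tokens. For $j\ge2$, pick a stem that ends farthest from the root. Every stem meeting it contains its last agent. Delete all these stems and repeat. Fewer than $d$ stems are picked, so there are at most $d^2(2d^2)^{j-1}$ tokens of level $j$. This proves the claim.

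*Conclusion.* Let $T(A)$ count the unmarked tokens with labels in $A$ that the root reads. It is a sum of independent terms bounded by $N$, and its mean is at most $m|A|$. As in (1), $E\exp((T(A)-2m|A|)/N)\le1$.

Take $A(u)=\{k:G_t^k(u)>\tau/2\}$. Since $\tau/2\ge2m$,
$$L_t(u)\le E\big[T(A(u))-2m|A(u)|+\#\{\text{marked tokens read}\}\ \big|\ U_t=u\big].$$
Using $x_+\le e^x$ and summing over $u$ gives $E(L_t-Nd)_+\le MNe^{-d}+1/D\le2N/D$. Finally, $L_t\ge Q/2=2Nd$ implies $L_t\le2(L_t-Nd)$. ∎

### 3.5 Proof of Proposition 1

Call a token *light* as long as every weight gate it has met has probability exactly 1. A tilde will restrict a quantity to light tokens. Let $\psi^k(\omega)$ be the expected number of tokens of label $k$ that are accepted and remain light. Then $0\le\psi\le\tilde Z\le Z$ and $\psi^k\le J$.

By (a) and (b), Lemma 1 applies to $\psi$ and gives a correction $h$. Set $\varphi^k=\psi^k-h^k$, so that $|\varphi^k|\le D$. Put $e_t^k=\varphi_t^k-\tilde g_t^k$.

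If the source gate of $k$ has probability 1, then $\tilde Z^k=1[X=k]+\sum_t\tilde g_t^k(Y_t)$. The variable in the definition of the cost is then $-(\tilde Z^k-\psi^k)-h^k-\sum_te_t^k(Y_t)$. As the reads are independent,
$$\operatorname{cost}_k(\varphi^k)\le3\Big(E(\tilde Z^k-\psi^k)^2+\tau^2+\sum_tE\,e_t^k(U_t)^2\Big). \tag{5}$$
We bound the sum of the right-hand side over all $k$.

*Losses inside an agent.* At level $j$, the loss at the collision gate is at most $(Z_j^k-\tau_{j-1})_+$. By (c), each summand of $Z_j^k$ is at most $\tau_{j-1}$. So the square of this loss is at most $\sum_{s\ne s'}g^k_{s,j}(Y_s)g^k_{s',j}(Y_{s'})$, which has mean at most $m^2$.

The remaining loss $H_j^k(\omega)\le\tau_{j-1}$ consists of light tokens that arrive at a weight gate with $\kappa<1$. For such a gate, $\kappa W=\theta_j$ exactly. A token ceases to be light only once. Counting the tokens read by the root according to where this happened gives
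$$\theta_j\sum_kEH_j^k\le2RQ.$$
Hence $\sum_kE(H_j^k)^2\le24RQ^2mD^{1/J}$. Adding the $2J$ losses by the Cauchy–Schwarz inequality,
$$\sum_kE(\tilde Z^k-\psi^k)^2\le2J^2\big(Dm^2+24RQ^2mD^{1/J}\big).$$

*Losses at an item.* The reads $s\ge t$ are independent of $U_t$. Thus $E[\psi^k\mid U_t]$ lies between $\tilde G_t^k$ and $\tilde G_t^k+m$. There are three cases.

- If $G_t^k<\tau$, then $\tilde g_t^k=0$ and $|e_t^k|\le2\tau$. So $|e_t^k|\le2\min\{\tau,|E[\psi^k-h^k\mid U_t]|\}$, which Lemma 1 controls.
- If $G_t^k\ge\tau$ and $L_t<Q/2$, the overflow gate has probability 1. No token of label $k$ is dropped unless $G_t^k=\tau$. In either event $|e_t^k|\le2\tau$, and at most $Q/\tau$ labels fall under this case.
- If $G_t^k\ge\tau$ and $L_t\ge Q/2$, then $|e_t^k|\le2G_t^k$. The squares sum to at most $8JL_t$, which Lemma 2 controls.

Together,
$$\sum_{t,k}E\,e_t^k(U_t)^2\le40QbR\tau(1+\ln R)+4RQ\tau+32RJN/D.$$

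Substituting $m$ and $\tau$, the right-hand sides of (5) sum to at most $Q^{O(1)}D^{1/J}R^2/D$. By Markov's inequality, at most $D/40$ of them exceed 40 times their average. Another $D/40$ values at most are excluded by (b). ∎

### 3.6 From Ideal Systems to Finite Networks

Put $\rho=n^{-1/10}$. We write $x\approx y$ when $|x-y|\le(MDR)^{O(1)}\rho$, and call a quantity *moderate* if it is at most $(MDR)^{O(1)}$ in absolute value. All implied constants are absolute. Fix $k$, and draw the records from $p=p^{k,\varepsilon}$ with $0\le\varepsilon\le\gamma$.

Every transcript defines an ideal system. Take $X$ uniform and $Y_t\sim\nu_t$, and compute $U_t$ by the algorithm. Then replace $U_t$ by a maximally coupled item $\bar U_t$ of law $\nu_t$. The coupling uses spare coins in $\xi$ that the algorithm ignores. The first $t$ steps of this system depend only on $\nu_1,\dots,\nu_t$.

Call an execution *regular* if, for all $t$ and $u$:

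- the fractions of agents showing $u$ and reading $u$ at step $t$ are both within $\rho^2$ of $\nu_t(u)$;
- $\Pr(U_t\ne\bar U_t)\approx0$ in the ideal system.

An execution is regular with probability at least $1-n^{-2}$. The first property follows from Hoeffding's inequality, conditionally on the shown fractions $\mu_t$. For the second, generate each read as a fixed function of $\mu_t$ and an independent uniform variable. For each of the at most $(n+1)^{MR}$ possible sequences $\mu$, the histories computed from that sequence are independent and identically distributed. Hoeffding's inequality and a union bound show that the actual $\mu_t(u)$ is within $\rho$ of the probability of $U_t=u$ under independent reads from $\mu$. Replacing $\mu$ by $\nu$, and $p$ by the uniform distribution, changes this probability by $\approx0$.

**Lemma 3.** *Let $\mathcal T=(\nu_1,\dots,\nu_\sigma)$ be the transcript up to a stopping time $\sigma\le R$. Suppose that the ideal system of every possible $\mathcal T$ has a function $\varphi$ with $|\varphi|\le2D$ and $\operatorname{cost}_k(\varphi)\le\eta$. Then $A=\sum_i(1[X_i=k]-p_k)$ satisfies*
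$$E\big(E[A\mid\mathcal T]\big)^2\le n\big(\eta+(MDR)^{O(1)}\rho\big).$$

**Proof.** Condition on $\mathcal T$, which fixes $\varphi$, and cut all histories at step $\sigma$. Let $S_t(u)$ count the agents showing $u$ at step $t$. Let $K_t(u)$ count the times that $u$ is read or is sampled by the monitor. The joint law of the histories is proportional to
$$\prod_ip(x_i)\Pr(d\xi_i)\prod_{t,u}S_t(u)^{K_t(u)}.$$

Call $u$ *common* at step $t$ if $\nu_t(u)\ge\rho$. Call a history *ordinary* if it shows and reads only common items, and let $I_i$ indicate this for agent $i$. Let $\pi_i$ be the law of $\omega_i$ given the other histories and $I_i=1$. In a regular execution, $\pi_i$ is proportional on ordinary histories to
$$p(x)\Pr(d\xi)\prod_t\big(S_t(y_t)+1[y_t=u_t]\big)\Big(1+\frac1{S_t(u_t)}\Big)^{K_t(u_t)}. \tag{6}$$
Here $u_t$ and $y_t$ are the items that the history shows and reads, and the counts now exclude agent $i$.

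For common $u$, both counts equal $n\nu_t(u)(1+O(\rho))$. Histories that are not ordinary have ideal probability $\approx0$, and they make up a fraction $\approx0$ of the agents. Hence $\Pr(I_i=0)\approx0$, and in a regular execution $\pi_i$ is at total variation distance $\approx0$ from the ideal law. Irregular executions contribute negligibly to all the expectations below.

Define
$$B=\sum_iI_i\big(\varphi(\omega_i)-\pi_i(\varphi)\big).$$
Since $E[B\mid\mathcal T]=0$, the quantity to be bounded is at most $E(A-B)^2$. Conditioning on all histories but one evaluates $E[AB]$ and the diagonal terms of $EB^2$. With variances taken in the ideal system, we obtain
$$\tfrac1nE(A-B)^2\approx E\operatorname{Var}\big(\varphi-1[X=k]\big)+(n-1)\,E\big[I_1I_2(\varphi(\omega_1)-\pi_1\varphi)(\varphi(\omega_2)-\pi_2\varphi)\big]. \tag{7}$$

To evaluate the last term, let $\pi$ be the law (6) formed without agents 1 and 2. Adding an ordinary history $\omega'$ to the counts gives a law $\pi^{\omega'}$, and $\pi_2=\pi^{\omega_1}$. This addition increases the logarithm of (6) by
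$$\frac1n\sum_t\left(\frac{1[y_t=u'_t]}{\nu_t(u'_t)}+\frac{1[u_t=y'_t]}{\nu_t(y'_t)}-\frac{1[u_t=u'_t]}{\nu_t(u'_t)}\right),$$
with each term multiplied by $1+O(\rho)$. For common $u$, put
$$a_t(u)=\frac{\operatorname{Cov}_\pi(\varphi,1[U_t=u])}{\nu_t(u)},\qquad r_t(u)=\frac{\operatorname{Cov}_\pi(\varphi,1[Y_t=u])}{\nu_t(u)}.$$
These are moderate, because both events have $\pi$-probability $\approx\nu_t(u)\ge\rho$. The change in the logarithm is $O(R/(n\rho))$, so its second-order effect is negligible, and
$$n\big(\pi^{\omega'}\varphi-\pi\varphi\big)\approx\sum_t\big(r_t(u'_t)+a_t(y'_t)-a_t(u'_t)\big).$$

Now condition the last expectation in (7) on everything except $\omega_1$. It becomes $-E[I_1I_2\operatorname{Cov}_{\omega'\sim\pi_1}(\varphi(\omega'),\pi^{\omega'}\varphi)]$. The last term of (7) is therefore
$$\approx E\sum_t\sum_{u\text{ common}}\nu_t(u)\big(a_t(u)^2-2a_t(u)r_t(u)\big).$$

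The ideal counterparts of $a_t$ and $r_t$ are $\bar a_t=\varphi_t-E\varphi$ and $\bar r_t(u)=E[\varphi\mid Y_t=u]-E\varphi$. All four functions are moderate, and $\nu_ta_t\approx\nu_t\bar a_t$ and $\nu_tr_t\approx\nu_t\bar r_t$. We may thus substitute the ideal functions. We may also restore the uncommon items, which have total mass at most $M\rho$ in each step. Equation (7) becomes
$$\tfrac1nE(A-B)^2\approx E\Big[\operatorname{Var}(\varphi-1[X=k])+\sum_t\big(\operatorname{Var}\varphi_t(Y_t)-2\operatorname{Cov}(\varphi,\varphi_t(Y_t))\big)\Big].$$
Since $X,Y_1,\dots,Y_\sigma$ are independent in the ideal system, the bracket equals $\operatorname{cost}_k(\varphi)$. ∎

**Proof of Theorem 2.** Put $\eta=\Gamma_0R^2/D^2$. Say that $k$ is *hidden at step $t$* if the ideal system of $(\nu_1,\dots,\nu_t)$ has a function with $|\varphi|\le D$ and cost at most $\eta$. Every value is hidden at step 0, by the choice $\varphi=1[X=k]$. A value hidden at step $R$ is hidden at every earlier step $t$, as one sees by replacing $\varphi$ with $E[\varphi\mid X,\xi,Y_{\le t}]$.

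Let $\sigma$ be the first step at which $k$ is not hidden, or $R$ if there is none. Take a witness $\varphi$ for step $\sigma-1$. In the system of length $\sigma$, the function $\varphi+\varphi_\sigma(Y_\sigma)$ has the same cost and is bounded by $2D$. So Lemma 3 applies, with a stopping rule that does not depend on $\varepsilon$. For large $C$ its error term is at most $\eta$.

The derivative in $\varepsilon$ of the log-likelihood of the records is $A/((1-\varepsilon)p_k)$, and $(1-\varepsilon)p_k\ge1/(2D)$. Hence every event $\mathcal E$ determined by $\mathcal T$ satisfies
$$\Big|\frac{d}{d\varepsilon}\Pr(\mathcal E)\Big|\le2D\,E\big|E[A\mid\mathcal T]\big|\le2D\sqrt{2n\eta}\le3R\sqrt{n\Gamma_0}.$$
Choose $C$ so that $\Gamma\ge60\sqrt{\Gamma_0}$, and integrate over $[0,\gamma]$. The two laws of $\mathcal T$ differ by at most $1/20$ in total variation.

If $k$ is hidden at step $R$, then $\mathcal T$ is the whole transcript. Therefore
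$$\|P_k-P_0\|_{TV}\le\tfrac1{20}+P_0(k\text{ is not hidden at step }R).$$
By Proposition 1, the last term averages to at most $1/20$ over $k$. ∎

## 4 Illustrative Examples: Naive Bayes and Plurality Consensus

The agents' outputs can be shown in one extra step, using items of $\max(b,\lceil\log_2D\rceil)$ bits. The probability that a given agent outputs $k$ is then $E\nu_{R+1}(k)$. Under the uniform distribution these probabilities sum to at most 1. After enlarging $C$, Theorem 2 gives the following.

**Corollary 1.** *Let $n\ge(2^bDR)^C$ and $\gamma\le1/(\Gamma R\sqrt n)$. If $k$ is uniform and the records are drawn from $p^{k,\gamma}$, then under any algorithm a given agent outputs $k$ with probability at most $1/D+1/10$.*

The same conclusion holds even for a central server when $\gamma\le1/(10\sqrt{nD})$, because the $\chi^2$-divergence of $p^{k,\gamma}$ from the uniform distribution is less than $D\gamma^2$. Suppose now that $n\ge(2^bDR)^C$, $b\ge\log_2(D+1)$ and $R\ge C\log^2n$. Together with Theorem 1, these bounds show that the smallest detectable excess is
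$$\frac1{\sqrt{n\min(D,R^2)}},$$
up to $\Gamma$ and powers of $\log n$.

For Naive Bayes, take two equally likely classes and one attribute. The attribute is uniform in class 0 and has law $p^{k,\gamma}$ in class 1. The correct classifier predicts class 1 exactly when the attribute equals $k$. Testing for this value is also the best split of a decision tree under information gain.

An agent with a record from $p^{k,\gamma}$ can generate such a labelled example using its own coins. So Corollary 1 applies to recovering the classifier or the split. Conversely, the attribute has marginal law $p^{k,\gamma/2}$, so Theorem 1 recovers both. In the regime above, and up to the same factors, $n$ records in the network are worth $n\min(1,R^2/D)$ records on a server.

The lower bound also applies to fixed inputs.

**Corollary 2.** *Let $D\ge4$, $n\ge(2^bDR)^C$ and $C\sqrt{(n/D)\ln n}\le\Delta\le\sqrt n$. Suppose that an algorithm reaches plurality consensus with probability at least $1/2$ on every input in which all counts are at most $2n/D$ and the largest count leads by at least $\Delta$. Then $R\ge\sqrt n/(2\Gamma\Delta)$.*

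**Proof.** Put $\gamma=2\Delta/n$. By Chernoff bounds, a sample from $p^{k,\gamma}$ is such an input, with leader $k$, with probability at least $0.9$. The algorithm then finds $k$ with probability at least $0.45>1/D+1/10$. By Corollary 1, $\gamma>1/(\Gamma R\sqrt n)$. ∎

In this range, and up to $\Gamma$ and powers of $\log n$, the $\sqrt D$ reads used in [5, 6] are therefore optimal among all algorithms for the lead that those papers assume. Likewise, algorithms with polylogarithmically many reads, such as those of [3, 7], need a lead of about $\sqrt n$ even on nearly balanced inputs.

## 5 Summary and Conclusions

We have determined how accurately a large newscast network with short items can locate the most probable of $D$ nearly equiprobable values. Up to the factors stated above, the effective fraction of the data grows quadratically with the number of items read, and reaches one at about $\sqrt D$ reads. The lower bound covers every algorithm in the model, including those that combine many records in one item.

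The proof has two main restrictions. It needs $n\ge(2^bDR)^C$, so it does not cover items long enough to carry unique identifiers. It also uses the independence of the reads, so it does not cover mass-conserving protocols such as push-sum [10]. We do not know whether the same law holds without these restrictions.

## References

1. L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.
2. L. Becchetti, A. Clementi, E. Natale, F. Pasquale, R. Silvestri, and L. Trevisan. Simple dynamics for plurality consensus. arXiv:1310.2858.
3. P. Berenbrink, T. Friedetzky, G. Giakkoupis, and P. Kling. Efficient plurality consensus, or: the benefits of cleaning up from time to time. In *ICALP*, 136:1–136:14, 2016.
4. S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.
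5. F. d'Amore, J. Rybicki, N. Shimizu, T. Shiraga, and R. Vacus. Nearly-optimal time-sample trade-off in consensus dynamics. arXiv:2610.40562, 2026.
6. N. D'Archivio, G. Giakkoupis, F. Giroire, and E. Natale. DéjàVu: plurality consensus by first repetition. arXiv:2611.34534, 2026.
7. M. Ghaffari and M. Parter. A polylogarithmic gossip algorithm for plurality consensus. In *PODC*, 2016.
8. M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Annals of Mathematics*, 164, 2006.
9. R. Karp, C. Schindelhauer, S. Shenker, and B. Vöcking. Randomized rumor spreading. In *FOCS*, 2000.
10. D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.
11. W. Kowalczyk, M. Jelasity, and A. E. Eiben. Towards data mining in large and fully distributed peer-to-peer overlay networks. Free University of Amsterdam, 2003.
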